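# Global controllability and the sharp order of the control cost for a free-boundary problem for one-dimensional degenerate parabolic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-phase Stefan problem for $y_t-(x^\alpha y_x)_x=1_\omega v$, $0\le\alpha<2$, with no sign constraint on the state or the control. Every initial state in $H^1_\alpha$ can be driven to rest in any time $T>0$, and the free boundary can be stopped at any point beyond the left end of the control interval $\omega$. For small $T$, the cost of null controls on the ball of radius $M$ lies between $Me^{c\Lambda}$ and $Me^{C\Lambda}$, where $\Lambda=(2-\alpha)^{-2}T^{-1}+M^4$ and $c,C$ do not depend on $\alpha,T,M$. The upper bound rests on a Carleman estimate in the frame of the free boundary. The term $M^4$ in the lower bound comes from blow-up for supercooled data.

**Key Words.** Global controllability, cost of control, Carleman estimate, free-boundary problem, degenerate parabolic equation

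## 1 Introduction and main results

Diffusion coefficients that vanish at the boundary change the control properties of a parabolic equation. On a fixed interval, Cannarsa, Martinez and Vancostenoble [4] proved null controllability for $\partial_t-\partial_x(x^\alpha\partial_x)$ in the optimal range $\alpha<2$. Gueye [13] treated controls acting at the degenerate point. For $1\le\alpha<2$, it was shown in [5] that the cost grows like $e^{C/((2-\alpha)^2T)}$ as $T\to0$ or $\alpha\to2$.

In melting and freezing, the domain is itself unknown. Fernández-Cara, Límaco and de Menezes [9] obtained local null controllability for the classical one-phase Stefan problem. Bárcena-Petisco, Fernández-Cara and Souza [2] proved local controllability to smooth trajectories, and Geshkovski and Zuazua [11] proved a local result for the viscous Burgers equation. Dunbar et al. [8] and Colle, Lohéac and Takahashi [6] used flatness to move Stefan systems between steady states.

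The closest work is that of Liu [17], who established null controllability of the degenerate free-boundary problem for small data and left the global problem open. We solve that problem and determine the order of the logarithm of the cost. To our knowledge, the dependence of the cost on the size of the data is new even for $\alpha=0$.

Let $0<a<b<L_0$, $\omega=(a,b)$, $0\le\alpha<2$ and $Ay=(x^\alpha y_x)_x$. With $Q_L=\{(x,t):0<x<L(t),\ 0<t<T\}$, consider
$$
\begin{cases}
y_t-Ay=1_\omega v&\text{in }Q_L,\\
y(0,t)=0\ \text{ if }\alpha<1,\qquad (x^\alpha y_x)(0,t)=0\ \text{ if }\alpha\ge1,\\
y(L(t),t)=0,\\
y(\cdot,0)=y_0,\qquad L(0)=L_0,
\end{cases}\tag{1.1}
$$
together with
$$L'(t)=-L^\alpha(t)\,y_x(L(t),t).\tag{1.2}$$

The space $H^1_\alpha(0,l)$ consists of the locally absolutely continuous functions on $(0,l]$ such that $y(l)=0$, $y(0)=0$ when $\alpha<1$, and
$$\|y\|_{H^1_\alpha}=\|y\|+\|x^{\alpha/2}y_x\|<\infty .$$
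Throughout, $\|\cdot\|$ is an $L^2$ norm. Set $D(0,l)=\{y\in H^1_\alpha(0,l):x^\alpha y_x\in H^1(0,l)\}$. On this domain $A$ is self-adjoint, and $\int zAy=-\int x^\alpha y_xz_x$ for $z\in H^1_\alpha(0,l)$; see [4].

**Definition 1.1.** A solution on $[0,T]$ is a pair $(L,y)$ with $0<L\in H^1(0,T)$ such that $y$, extended by zero for $x>L(t)$, belongs to $H^1(0,T;L^2(0,\infty))$, $y(\cdot,t)\in D(0,L(t))$ for almost every $t$, and (1.1)–(1.2) hold almost everywhere.

**Definition 1.2.** The cost of null controllability is
$$\mathcal C_\alpha(T,M)=\sup_{\|y_0\|_{H^1_\alpha}\le M}\ \inf\big\{\|v\|_{L^2(\omega\times(0,T))}:\text{ there is a solution with }y(\cdot,T)=0\big\}.$$

We write
$$\Lambda(\alpha,T,M)=\frac1{(2-\alpha)^2T}+M^4 .$$

**Theorem 1.1.** *Let $a<L_*<L_0<B$ and $\varepsilon>0$. There is $C=C(a,b,L_0,L_*,B,\varepsilon)$ with the following property. For all $\alpha\in[0,2)$, $T\in(0,1]$, $L_T\in[L_*,B]$ and $y_0\in H^1_\alpha(0,L_0)$, there are a control $v$ and a solution of (1.1)–(1.2) with*
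$$y(\cdot,T)=0,\qquad L(T)=L_T,$$
*and, with $M=\|y_0\|_{H^1_\alpha}$,*
$$\|v\|\le\big(M+|L_T-L_0|\big)\exp\Big(C\Lambda(\alpha,T,M)+C\frac{(L_T-L_0)^2}{T^2}\Big).\tag{1.3}$$
*The boundary $L(t)$ stays within distance $\varepsilon$ of the segment joining $L_0$ and $L_T$, and $L\in C^1((0,T])$. If $y_0$ is $C^1$ on some interval $[x_0,L_0]$ with $x_0<L_0$, then $L\in C^1([0,T])$.*

For $T>1$, one applies the theorem on $[0,1]$ and then leaves the system at rest.

**Theorem 1.2.** *There are $c,C,T_0,M_0>0$, depending only on $a,b,L_0$, such that the following holds for every $\alpha\in[0,2)$.*

*(i) For all $0<T\le T_0$ and all $M>0$,*
$$Me^{c\Lambda(\alpha,T,M)}\le\mathcal C_\alpha(T,M)\le Me^{C\Lambda(\alpha,T,M)}.$$

*(ii) For each $M\ge M_0$ there is a nonpositive $y_0\in C_c^\infty(b,L_0)$, with $\|y_0\|_{H^1_\alpha}\le M$, such that a solution can exist on $[0,CM^{-4}]$ only if $\|v\|_{L^2(\omega\times(0,CM^{-4}))}\ge e^{cM^4}$.*

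**Remark 1.1.** Degeneracy and nonlinearity enter the exponent additively: there is no term $M^4/(2-\alpha)^2$. Also, by (ii) and Theorem 1.1, $\log\mathcal C_\alpha(T,M)$ is of order $M^4$ as $M\to\infty$ for every fixed $T>0$, small or not.

**Remark 1.2.** In [17], $L$ is required to be $C^1$ up to $t=0$. This is impossible for some arbitrarily small data in $H^1_\alpha$; see Remark 3.1. We therefore use the class $L\in H^1(0,T)$, as in [2].

**Remark 1.3.** We do not determine the best constants $c,C$, nor the cost for nonnegative data alone. We do not claim that the last term in the exponent of (1.3) is optimal. It vanishes for $L_T=L_0$, which is the only case used in Theorem 1.2.

The proofs have three parts.

1. In the fixed point argument of [17], the flux at the moving boundary is estimated through the norm of the control, and this forces the data to be small. We construct linear controls of size $e^{C/\tau}$ in time $2\tau$ whose flux obeys, up to a fixed factor, the same bound as the uncontrolled flux. The fixed point argument then works as soon as $\tau M^4$ is small.
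2. Near $x=0$ we construct a second solution, which uses the whole interval $(0,T)$. The two are joined inside $\omega$.
3. The lower bounds combine an enthalpy identity with a Gaussian bound on the influence of the control.

Section 2 contains the linear results. Theorems 1.1 and 1.2 are proved in Sections 3 and 4, and the Carleman estimate in Section 5. Section 6 is an appendix on the degenerate endpoint.

## 2 Some results for linear parabolic equations

In Sections 2.1–2.3 we fix $\ell\ge2$, and $C$ depends only on $\ell$. Put $I=(0,\ell)$ and $\tilde I=(0,\ell+1)$, and let $0<\tau\le1$. On a space-time rectangle, $W$ denotes $H^1_tL^2_\xi\cap L^2_tH^2_\xi$. We consider
$$P_\beta u=u_t-u_{\xi\xi}+\beta u_\xi,\qquad P^*_\beta\varphi=-\varphi_t-\varphi_{\xi\xi}-(\beta\varphi)_\xi .$$
The drift $\beta$ is measurable, $C^1$ in $\xi$, and satisfies
$$|\beta|\le(\tau t)^{-1/4},\qquad|\beta_\xi|\le\tau^{-1}\qquad\text{in }\tilde I\times(0,2\tau).\tag{2.1}$$

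### 2.1 Well-posedness and gradient estimates

Let $S(t)$ be the Dirichlet heat semigroup on $\tilde I$. Sine series and the Cauchy–Schwarz inequality give
$$\|\partial_\xi S(t)f\|_\infty\le Ct^{-3/4}\|f\|,\qquad \|\partial_\xi S(t)g\|_\infty\le Ct^{-1/4}\|g'\|\quad(g\in H^1_0).\tag{2.2}$$

**Lemma 2.1.** *For $u_0\in H^1_0(\tilde I)$, the Dirichlet problem $P_\beta U=0$, $U(\cdot,0)=u_0$ has a unique solution in $W(\tilde I\times(0,2\tau))$. It satisfies*
$$\|U\|_W\le C\|u_0'\|,\qquad\|U_\xi(\cdot,t)\|_\infty\le C\|u_0'\|\,t^{-1/4}.$$

*Proof.* Multiplication by $-U_{\xi\xi}$ gives
$$\frac d{dt}\|U_\xi\|^2+\|U_{\xi\xi}\|^2\le\|\beta(t)\|_\infty^2\|U_\xi\|^2,$$
and $\int_0^{2\tau}\|\beta(t)\|^2_\infty dt\le3$. Galerkin's method and Gronwall's inequality give existence, uniqueness, the first estimate, and $\sup_t\|U_\xi\|\le C\|u_0'\|$. By Duhamel's formula and (2.2),
$$\|U_\xi(t)\|_\infty\le C\|u_0'\|\Big(t^{-1/4}+\int_0^t(t-s)^{-3/4}(\tau s)^{-1/4}ds\Big)\le C\|u_0'\|t^{-1/4}.\qquad\square$$

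The next solution will be used to adjust the final position of the boundary.

**Lemma 2.2.** *There is $V\in W(\tilde I\times(\tau,2\tau))$ with $P_\beta V=0$, $V(0,t)=0$ and $\|V\|_W\le C$, such that for $t\ge5\tau/4$,*
$$|V_\xi|\le C,\qquad V_\xi(0,t)\ge c_1:=\pi e^{-4\pi^2}.$$

*Proof.* Let $h(X)=\sin\pi X+\sin^2\pi X$ on $[0,1]$, and $h=0$ for $X>1$. Let $V$ be the Dirichlet solution with $V(\xi,\tau)=\sqrt\tau\,h(\xi/\sqrt\tau)$. We have $\|V_\xi(\cdot,\tau)\|=C\tau^{1/4}$, and $|\beta|\le\tau^{-1/2}$ for $t\ge\tau$. Lemma 2.1, translated in time, gives the upper bounds.

On $(0,1)$, with $s=\sin\pi X$,
$$-h''+|h'|\le-2\pi^2+\pi^2s+4\pi^2s^2+\pi(1+2s)\le4\pi^2h .$$
Hence $e^{-4\pi^2(t-\tau)/\tau}\sqrt\tau\,h(\xi/\sqrt\tau)$ is a subsolution for $0<\xi<\sqrt\tau$. Since $V\ge0$, it lies below $V$ by comparison. Differentiating at $\xi=0$ gives the lower bound. $\square$

**Lemma 2.3.** *Let $Q^\rho=(0,\rho)\times(-\rho^2,0)$. Suppose that $Z\in W(Q^1)$, $Z(0,\cdot)=0$ and $Z_t-Z_{\xi\xi}+\beta_1Z_\xi=F$, with $|\beta_1|\le1$ and $F$ bounded. Then $Z_\xi$ is continuous on $\overline{Q^{1/2}}$, and there*
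$$|Z_\xi|\le C\big(\|Z\|_{L^2(Q^1)}+\|F\|_{L^\infty(Q^1)}\big).$$

*Proof.* Caccioppoli's inequality and $L^2$ regularity bound $\|Z\|_{W(Q^{3/4})}$ by the right-hand side. By embedding, they also bound $Z$ and $Z_\xi$ in $L^6(Q^{3/4})$. After a cut-off, $L^6$ regularity for the heat equation bounds $Z$ in $W^{2,1}_6(Q^{1/2})$. Functions in this space have Hölder continuous spatial derivatives. See [16, Ch. II, Lemma 3.3 and Ch. IV, Theorem 9.1]. $\square$

### 2.2 A Carleman estimate

Fix a smooth $\vartheta\ge1$ on $(0,1)$, equal to $1$ on $[1/4,3/4]$ and to $1/(s(1-s))$ near the endpoints. For $K\ge1$ define, on $Q=\tilde I\times(\tau,2\tau)$,
$$N=K/\tau,\qquad\theta(t)=N\vartheta(t/\tau-1),\qquad\Phi(\xi)=\xi^2+2\xi,$$
$$\phi=\Phi-\Phi(\ell+1)-1,\qquad\psi=\theta\phi .$$
Thus $\theta\ge N$ and $\phi\le-1$.

**Theorem 2.1.** *There is $K_0=K_0(\ell)\ge1$ such that, for $K\ge K_0$,*
$$\iint_Q\theta^3e^{2\psi}\varphi^2\le\iint_Qe^{2\psi}|P^*_\beta\varphi|^2$$
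*for every $\varphi\in C^\infty(\overline Q)$ that vanishes at $\xi=0$ and near $\xi=\ell+1$.*

This estimate, proved in Section 5, is of Fursikov–Imanuvilov type [10], and its use by duality also follows [10]. Time weights with a plateau appear, for example, in [1]. We place the source on the plateau and measure the response only for $\xi\le1/N$. The exponential factors then cancel.

### 2.3 Controllability with a bound on the flux

**Lemma 2.4.** *Let $K\ge K_0$. Suppose that $f$ vanishes for $t\notin[5\tau/4,7\tau/4]$ and $|f|\le m\xi/\tau$ in $Q$. Then there is $z\in W(I\times(0,2\tau))$ with $P_\beta z=f$, vanishing at $\xi=0$, for $t\le\tau$ and at $t=2\tau$, such that*
$$|z_\xi(0,t)|\le CmK^{-1/2},\qquad\|z\|_W\le me^{CK/\tau}.$$
*The constant $C$ does not depend on $K$.*

*Proof.* **Step 1. Duality.** We have $\theta=N$ on the support of $f$. For $\varphi$ as in Theorem 2.1, therefore,
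$$\Big|\iint f\varphi\Big|\le N^{-3/2}\|e^{-N\phi}f\|\,\|e^\psi P_\beta^*\varphi\|.$$
By the Hahn–Banach and Riesz theorems, there is $z$ with $\|e^{-\psi}z\|\le N^{-3/2}\|e^{-N\phi}f\|$ and
$$\iint_QzP^*_\beta\varphi=\iint_Qf\varphi\quad\text{for all such }\varphi.\tag{2.3}$$
Since $e^{-\psi}\ge e^{-N\phi}$ and $\phi-\Phi$ is constant,
$$\|e^{-N\Phi}z\|\le N^{-3/2}\|e^{-N\Phi}f\|\le m\tau^{-1/2}N^{-3}.\tag{2.4}$$
The last step uses $\int_0^\infty\xi^2e^{-4N\xi}d\xi\le N^{-3}$. In particular, $\|z\|\le me^{CN}$.

**Step 2. Regularity.** Extend $z$ by zero for $t\notin(\tau,2\tau)$. Let $\eta(\xi)$ be smooth, equal to $1$ on $[0,\ell+\frac12]$ and to $0$ near $\ell+1$. Replacing $\varphi$ by $\eta\varphi$ in (2.3) gives
$$\iint\eta z(-\varphi_t-\varphi_{\xi\xi})=\iint\eta f\varphi+z\big(2\eta'\varphi_\xi+\eta''\varphi+(\beta\eta\varphi)_\xi\big).$$
Thus $\eta z$ solves by transposition a Dirichlet heat equation on $\tilde I\times(\tau,3\tau)$, with zero initial value and source in $L^2_tH^{-1}$. By uniqueness it is the energy solution, so $\eta z\in L^2_tH^1_0$.

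Repeat the argument with a cut-off equal to $1$ on $I$ and supported in $[0,\ell+\frac12)$. The source now lies in $L^2$, so $z\in W(I\times(0,3\tau))$. This gives the equation and the vanishing conditions. These two steps introduce only powers of $1/\tau\le N$, so $\|z\|_W\le me^{CN}$.

**Step 3. The flux.** Fix $t\in(\tau,2\tau]$ and put $Z(X,s)=z(X/N,t+s/N^2)$. The rescaled drift, which may be set to zero at times before $\tau$, is bounded by $\tau^{-1/2}/N\le1$. The rescaled source is bounded by $m\tau^{-1}N^{-3}$. Since $N\Phi\le3$ for $\xi\le1/N$, (2.4) gives
$$\|Z\|_{L^2(Q^1)}\le e^3m\tau^{-1/2}N^{-3/2}.$$
Lemma 2.3 yields
$$|z_\xi(0,t)|=N|Z_X(0,0)|\le Cm\big((N\tau)^{-1/2}+N^{-2}\tau^{-1}\big)\le CmK^{-1/2}.\qquad\square$$

**Proposition 2.1.** *There is $C_*=C_*(\ell)$ with the following property. For every $\beta$ satisfying (2.1), every $u_0\in H^1_0(\tilde I)$ and every $\delta\in\mathbb R$, there is $u\in W(I\times(0,2\tau))$ with $P_\beta u=0$ and*
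$$u(0,t)=0,\quad u(\cdot,0)=u_0|_I,\quad u(\cdot,2\tau)=0,\quad\int_0^{2\tau}u_\xi(0,t)\,dt=\delta,\tag{2.5}$$
$$|u_\xi(0,t)|\le C_*\big(\|u_0'\|t^{-1/4}+|\delta|/\tau\big),\qquad\|u\|_W\le e^{C_*/\tau}\big(\|u_0'\|+|\delta|\big).\tag{2.6}$$

*Proof.* Choose smooth functions $\chi(t),\kappa(t)$ with values in $[0,1]$ and derivatives bounded by $C/\tau$. Let $\chi=1$ for $t\le5\tau/4$ and $\chi=0$ for $t\ge7\tau/4$. Let $\kappa$ be supported in $[5\tau/4,7\tau/4]$, with $\int\kappa\ge\tau/4$.

Take $U,V$ from Lemmas 2.1 and 2.2. Lemma 2.4 applies to $f=-\chi'U$ with $m=C\|u_0'\|\tau^{-1/4}$, and to $f=-\kappa'V$ with $m=C$. Call the resulting functions $z^1,z^2$, and set
$$u^1=\chi U+z^1,\qquad u^2=\kappa V+z^2 .$$
Both solve $P_\beta u=0$ and vanish at $\xi=0$ and at $t=2\tau$. Their initial values are $u_0$ and $0$. Moreover,
$$|u^1_\xi(0,t)|\le C\|u_0'\|t^{-1/4},\qquad|u^2_\xi(0,t)|\le C,\qquad\int_0^{2\tau}u^2_\xi(0,t)\,dt\ge\Big(\frac{c_1}4-CK^{-1/2}\Big)\tau .$$
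Fix $K=K(\ell)\ge K_0$ so that the last bound is at least $c_1\tau/8$. Then $u=u^1+\mu u^2$ satisfies (2.5) for some $\mu$ with $|\mu|\le C(\|u_0'\|\tau^{-1/4}+|\delta|/\tau)$, and (2.6) follows. $\square$

### 2.4 The degenerate equation in a cylinder

**Proposition 2.2.** *Let $0\le\alpha<2$, $0<T\le1$ and $y_0\in H^1_\alpha(0,L_0)$. There is $Y\in H^1(0,T;L^2(0,L_0))$, with $x^{\alpha/2}Y_x\in L^2$, that satisfies $Y_t=AY$, the condition at $x=0$ in (1.1), $Y(\cdot,0)=y_0$ and $Y(\cdot,T)=0$. Moreover, with $C=C(L_0)$,*
$$\|Y\|+\|x^{\alpha/2}Y_x\|\le e^{C/((2-\alpha)^2T)}\|y_0\|.$$

No condition is imposed at $x=L_0$. For $\alpha\ge1$ this rate is due to [5]. Section 6 gives a short proof for the whole range.

## 3 Proof of Theorem 1.1

Constants may now depend on $a,b,L_0,L_*,B,\varepsilon$, but not on $\alpha$. We may assume $\varepsilon\le\min\{1,(L_*-a)/2\}$. Put $b'=\min\{b,(a+L_*)/2\}$.

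**Step 1. Reformulation.** Let
$$r(x)=\int_a^xs^{-\alpha/2}\,ds.\tag{3.1}$$
On $[a,B+1]$ this map is bi-Lipschitz, uniformly in $\alpha$. Fix $\ell\ge2$ with $\ell\ge r(B+1)$ for all $\alpha$. We have
$$A(F\circ r)=(F''+\gamma F')\circ r,\qquad\gamma(r(x))=\tfrac\alpha2x^{\alpha/2-1}.$$
Extend $\gamma$ from $[0,r(B+1)]$ to a $C^1$ function on $\mathbb R$ with $|\gamma|+|\gamma'|\le C$.

Set $R=r(L)$ and $y(x,t)=u(R(t)-r(x),t)$. The uncontrolled equation for $a<x<L(t)$ and the two conditions at $L(t)$ become
$$u_t-u_{\xi\xi}+\big(R'(t)+\gamma(R(t)-\xi)\big)u_\xi=0,\qquad u(0,t)=0,\qquad u_\xi(0,t)=R'(t).\tag{3.2}$$
We solve (3.2) for $\xi\in I$, with no condition at $\xi=\ell$.

**Step 2. A fixed point.** Let $\epsilon_0=1/(8C_*)$ and $R^0\in\mathbb R$. Suppose that $u_0\in H^1_0(\tilde I)$ and
$$\tau\le\tau_0,\qquad\tau^{1/4}\|u_0'\|\le\epsilon_0,\qquad|\delta|\le\epsilon_0\tau^{1/2},\tag{3.3}$$
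where $\tau_0\le1$ is a small constant. The set
$$\mathscr M=\big\{q\in L^2(0,2\tau):|q(t)|\le\tfrac12(\tau t)^{-1/4}\big\}$$
is convex, and it is compact and metrizable in the weak topology. For $q\in\mathscr M$ put
$$R_q(t)=R^0+\int_0^tq,\qquad\beta_q=q(t)+\gamma(R_q(t)-\xi).$$
If $\tau_0$ is small, $\beta_q$ satisfies (2.1).

Let $\mathcal F(q)$ be the set of traces $u_\xi(0,\cdot)$ of all $u\in W$ that satisfy $P_{\beta_q}u=0$, (2.5) and (2.6). This set is convex, and it is nonempty by Proposition 2.1. By (2.6) and (3.3), its elements are bounded by $3C_*\epsilon_0(\tau t)^{-1/4}$. Hence $\mathcal F(q)\subset\mathscr M$.

To see that the graph is closed, let $q_n\rightharpoonup q$ and let $u_n$ be associated solutions. Along a subsequence, $u_n\rightharpoonup u$ in $W$, and $\partial_\xi u_n\to u_\xi$ in $L^2$ by the Aubin–Lions lemma. Also $R_{q_n}\to R_q$ uniformly. Therefore $\beta_{q_n}\partial_\xi u_n\to\beta_qu_\xi$ in distributions. The trace $u\mapsto u_\xi(0,\cdot)$ is bounded from $W$ to $L^2$, and conditions (2.5)–(2.6) are closed and convex. So the traces converge weakly to an element of $\mathcal F(q)$.

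A self-map of a compact convex subset of a locally convex Hausdorff space, with closed graph and nonempty convex values, has a fixed point [12]. We obtain a solution of (3.2) on $(0,2\tau)$ that joins $(R^0,u_0)$ to $(R^0+\delta,0)$ and satisfies (2.6). Since $R'\in\mathscr M$, it also satisfies $|R-R^0|\le2\sqrt\tau$.

**Step 3. Choice of the time step.** Let $R_0=r(L_0)$ and $\Delta=r(L_T)-R_0$. Define $u_0(\xi)=y_0(r^{-1}(R_0-\xi))$ on $[0,R_0]$. Continue it affinely to the value $0$ at $R_0+1$, and by zero beyond. Then $\|u_0'\|\le CM$ and $|\Delta|\le C|L_T-L_0|$.

Let $n$ be the least integer with
$$n\ge\max\Big\{\frac T{2\tau_0},\ \frac{T\|u_0'\|^4}{2\epsilon_0^4},\ \frac{2\Delta^2}{\epsilon_0^2T}\Big\}.$$
Then $\tau=T/(2n)$ and $\delta=\Delta/n$ satisfy (3.3), and
$$n\le\frac1\tau\le C\Big(\frac1T+M^4+\frac{\Delta^2}{T^2}\Big).\tag{3.4}$$
Apply Step 2 on $n$ consecutive intervals, first with datum $u_0$ and afterwards with datum $0$. This gives a solution of (3.2) on $(0,T)$ with $u(\cdot,T)=0$, $R(T)=r(L_T)$ and
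$$\|u\|_{W(I\times(0,T))}\le e^{C/\tau}(M+|\Delta|).\tag{3.5}$$
The function $R$ stays within $2\sqrt{\tau_0}$ of the segment joining $R_0$ and $r(L_T)$. For $\tau_0$ small, $L=r^{-1}(R)\in H^1(0,T)$ is therefore well defined and stays within $\varepsilon$ of the segment joining $L_0$ and $L_T$. In particular, $b'\le L\le B+1$.

**Step 4. Construction of the control.** Extend $u$ by zero for $\xi<0$, and set $Z(x,t)=u(R(t)-r(x),t)$ for $x>a$. The extension lies in $H^1_tL^2\cap C_tH^1$, and $R\in H^1$. Hence $Z\in H^1(0,T;L^2(a,\infty))$.

Take $Y$ from Proposition 2.2. Let $\zeta$ be smooth, equal to $1$ near $[0,a]$ and to $0$ near $[b',\infty)$. Define
$$y=\zeta Y+(1-\zeta)Z,\qquad v=-2x^\alpha\zeta'(Y-Z)_x-(A\zeta)(Y-Z).$$
Then $v$ is supported in $\omega$, and $(L,y)$ solves (1.1)–(1.2) with $y(\cdot,T)=0$ and $L(T)=L_T$. Estimate (1.3) follows from Proposition 2.2, (3.4) and (3.5).

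**Step 5. Regularity of the boundary.** By (2.6), $|R'(t)|=O(t^{-1/4})$ on the first interval, and $R'$ is bounded on the later ones. Lemma 2.3 on small cylinders shows that $R'=u_\xi(0,\cdot)$ is continuous on $(0,T]$.

Let $\eta(\xi)$ be a cut-off equal to $1$ near $0$, with small support. Since $u\in C_tH^1$, Duhamel's formula for $\eta u$ and (2.2) give
$$R'(t)=\big(\partial_\xi S(t)(\eta u_0)\big)(0)+O\Big(\int_0^t(t-s)^{-3/4}\big(1+|R'(s)|\big)ds\Big).\tag{3.6}$$
The first term is the value at $0$ of the Neumann heat flow of $(\eta u_0)'$. If $u_0$ is $C^1$ near $0$, it tends to $u_0'(0)$ as $t\to0$. The integral is bounded because $R'(s)=O(s^{-1/4})$. Hence $R'$ is bounded, so the integral is in fact $O(t^{1/4})$. Thus $L\in C^1([0,T])$, and Theorem 1.1 is proved. $\square$

**Remark 3.1.** For small $t$, formula (3.6) holds for any solution with $L$ Lipschitz, whatever the control. If $y_0=\sigma(L_0-x)^{3/4}$ near $L_0$, with $\sigma>0$, its first term tends to $+\infty$ and its second term to $0$. So no solution with this datum has $L\in C^1([0,T])$.

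## 4 Proof of Theorem 1.2

In this section, constants depend only on $a,b,L_0$, and $r$ is given by (3.1).

### 4.1 Estimates valid for every solution

Part (a) of the next lemma is an instance of Davies' weighted energy method [7].

**Lemma 4.1.** *Let $(L,y)$ be a solution of (1.1)–(1.2).*

*(a) Let $J\subset(0,\infty)$ be an interval and $d=\operatorname{dist}(r(J),r(\omega))$. For $w=y$ or $w=y^+$,*
$$\|w(t)\|_{L^2(J)}\le\|w(0)\|+\sqrt t\,e^{-d^2/(4t)}\|v\|_{L^2(\omega\times(0,t))}.\tag{4.1}$$

*(b) If $\zeta\in C^2([0,\infty))$ vanishes near $0$ and on $\omega$, then*
$$\frac d{dt}\int_0^{L(t)}(y+1)\zeta\,dx=\int_0^{L(t)}yA\zeta\,dx.\tag{4.2}$$

*(c) If moreover $\zeta\ge0$ and $\zeta=0$ on $[0,b]$, then*
$$\frac d{dt}\int y^+\zeta\,dx+(L')^+\zeta(L)\le\int y^+A\zeta\,dx.\tag{4.3}$$

*Proof.* (a) For $t_1>t$, put $\sigma(x,s)=-\operatorname{dist}(r(x),r(J))^2/(4(t_1-s))$. Then $\sigma_s+x^\alpha\sigma_x^2\le0$. Multiplying the equation by $e^{2\sigma}w$ gives
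$$\frac12\frac d{ds}\|e^\sigma w\|^2\le\int(\sigma_s+x^\alpha\sigma_x^2)e^{2\sigma}w^2+\int_\omega e^{2\sigma}wv\le e^{-d^2/(4t_1)}\|v(s)\|\,\|e^\sigma w\|.$$
Integrate over $(0,t)$ and let $t_1\downarrow t$.

(b) The left-hand side equals $\int\zeta Ay+L'\zeta(L)$. Integrate by parts twice. The boundary terms cancel by (1.2).

(c) For almost every $t$, the derivative in (4.3) equals $\int_{\{y>0\}}\zeta Ay$. If $L(t)\le b$, all terms vanish. Otherwise, on each component $(x',x'')$ of $\{y>0\}\cap(b,L(t))$,
$$\int_{x'}^{x''}(\zeta Ay-yA\zeta)=\big[x^\alpha\zeta y_x\big]_{x'}^{x''}\le0 .$$
If $L'(t)>0$, then $y_x(L(t),t)<0$. One component then ends at $L(t)$, and it contributes at most $-L'\zeta(L)$. Summing over the components gives (4.3). $\square$

### 4.2 The cost of preventing blow-up

Blow-up for supercooled data goes back to Sherman [20]. For moment criteria in the uncontrolled problem, see [14] and, for exponential moments, [3]. We use a localized exponential moment.

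Let $x_1=(2b+L_0)/3$, $x_2=(b+2L_0)/3$ and $J=[x_1,\infty)$, so that $d\ge c$ in (4.1). Choose a smooth $\zeta$ with values in $[0,1]$, equal to $0$ on $[0,x_1]$ and to $1$ on $[x_2,\infty)$. Fix a nonzero $\eta\in C_c^\infty(1/2,1)$ with $\eta\ge0$. For large $\mu$, set
$$\rho=r-r(L_0),\qquad\Psi=\zeta e^{\mu\rho},\qquad y_0=-H\eta(-\mu\rho).$$
Then $y_0$ is supported in $(x_2,L_0)$, and $\int_0^{L_0}(y_0+1)\Psi\le(C-cH)/\mu$. Fix the constant $H$ so that this is at most $-2/\mu$. We have
$$\|y_0\|\le C\mu^{-1/2},\qquad\|y_0\|_{H^1_\alpha}\le C_2\mu^{1/2},$$
and we take $\mu=(M/C_2)^2$.

Let $t_*=s_*/\mu^2$, where $s_*>0$ is chosen below. Suppose that a solution exists on $[0,t_*]$ and that
$$\|v\|_{L^2(\omega\times(0,t_*))}\le e^{d^2/(8t_*)}.\tag{4.4}$$
If $\mu$ is large in terms of $s_*$, then $t_*\le1$, and (4.1) gives
$$\|y^+(t)\|_{L^2(J)}\le\mu^{-2},\qquad\|y(t)\|_{L^2(J)}\le C\mu^{-1/2}\qquad(t\le t_*).\tag{4.5}$$
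Here $C$ does not depend on $s_*$. By (4.3),
$$\int_{L_0}^{L(t)}\zeta\,dx\le\int_0^t(L')^+\zeta(L)\,ds\le C\mu^{-2}.$$
Hence $L(t)\le L_0+1/\mu$ for large $\mu$. On $(x_1,L_0+1/\mu)$ we have
$$|A\Psi-\mu^2\Psi|\le C\mu e^{\mu\rho},\qquad\|e^{\mu\rho}\|\le C\mu^{-1/2}.$$

Put $G(t)=\int_0^{L(t)}(y+1)\Psi\,dx$, so that $G\ge\int y\Psi$. From (4.2), (4.5) and the last display,
$$G'\le\mu^2G+C_3,\qquad G\ge-C_3/\mu,$$
with $C_3$ independent of $s_*$. For $\mu\ge C_3$, the first inequality gives
$$G(t_*)\le e^{s_*}\big(G(0)+C_3\mu^{-2}\big)\le-e^{s_*}/\mu .$$
This contradicts the second inequality once $s_*$ is fixed with $e^{s_*}>C_3$. So (4.4) fails for all $M\ge M_0$. Since $t_*=s_*C_2^4M^{-4}$, assertion (ii) follows.

### 4.3 The dependence on $T$ and $\alpha$

Let $p=1/(2-\alpha)$, $x_0=4^{-p}a$ and $J=(0,x_0]$. Then
$$x_0^{2-\alpha}=a^{2-\alpha}/4\ge c,\qquad d=pa^{1-\alpha/2}\ge cp .$$
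With $\eta$ as above, now put $\zeta(x)=\eta(x/x_0)$. By scaling, $\|A\zeta\|+\|\zeta\|_{H^1_\alpha}\le C\|\zeta\|$. Let $y_0$ be the positive multiple of $\zeta$ with $\|y_0\|_{H^1_\alpha}=M$. Then $\|y_0\|\ge cM$.

Suppose that $y(\cdot,T)=0$. Wherever $L(T)$ lies, $\int_0^{L(T)}\zeta\le\int_0^{L_0}\zeta$. So (4.2) and (4.1) give
$$\|y_0\|\,\|\zeta\|\le\Big|\iint yA\zeta\Big|\le CT\|\zeta\|\big(\|y_0\|+\sqrt T\,e^{-d^2/(4T)}\|v\|\big).$$
For $T\le T_0$ with $T_0$ small, it follows that $\|v\|\ge\|y_0\|e^{d^2/(4T)}$. Since $p\ge1/2$, after decreasing $T_0\le1$ we obtain
$$\mathcal C_\alpha(T,M)\ge Me^{cp^2/T}\qquad(T\le T_0,\ M>0).\tag{4.6}$$

### 4.4 Conclusion

The upper bound in (i) is Theorem 1.1 with $L_T=L_0$, $L_*=b$, $B=L_0+1$ and $\varepsilon=1$.

For the lower bound, suppose first that $M\le M_0$ or $T\le CM^{-4}$, with $C$ as in (ii). Then $\Lambda\le C'p^2/T$, and (4.6) suffices. Otherwise (ii) gives $\mathcal C_\alpha(T,M)\ge Me^{cM^4/2}$, provided $M_0$ is large. The geometric mean of this bound and (4.6) completes the proof. $\square$

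## 5 Proof of Theorem 2.1 (Carleman estimate)

The definition of $\theta$ and (2.1) give, in $Q$,
$$|\theta'|\le\frac{C\theta^2}K,\qquad|\theta''|\le\frac{C\theta^3}{K^2},\qquad\beta^2+|\beta_\xi|\le\frac{2\theta}K.\tag{5.1}$$
Let $w=e^\psi\varphi$. It vanishes at $\xi=0$, near $\xi=\ell+1$, and to infinite order at $t=\tau$ and $t=2\tau$. With $E=\psi_\xi^2-\psi_t$,
$$e^\psi(\varphi_t+\varphi_{\xi\xi})=P^+w+P^-w,\qquad P^+w=w_{\xi\xi}+Ew,\qquad P^-w=w_t-2\psi_\xi w_\xi-\psi_{\xi\xi}w .$$
Since $\psi_\xi=2(1+\xi)\theta$ and $\psi_{\xi\xi}=2\theta$, integration by parts gives
$$\iint w_{\xi\xi}P^-w=\int_\tau^{2\tau}2\theta\,w_\xi^2(0,t)\,dt+\iint4\theta w_\xi^2$$
and
$$\iint EwP^-w=\iint\big(E_\xi\psi_\xi-\tfrac12E_t\big)w^2=\iint\Big(8(1+\xi)^2(2\theta^3-\theta\theta')+\tfrac12\theta''\phi\Big)w^2 .$$
By (5.1), the last coefficient is at least $8\theta^3$ for large $K$. Therefore
$$\|e^\psi(\varphi_t+\varphi_{\xi\xi})\|^2\ge2\langle P^+w,P^-w\rangle\ge\iint8\theta w_\xi^2+16\theta^3w^2 .$$
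Using (5.1) and $\theta\ge1$, we also have
$$|e^\psi(\beta\varphi)_\xi|^2=|\beta w_\xi+(\beta_\xi-\beta\psi_\xi)w|^2\le\frac CK\big(\theta w_\xi^2+\theta^3w^2\big).$$
It follows that
$$\Big(8-\frac{2C}K\Big)\iint\big(\theta w_\xi^2+\theta^3w^2\big)\le2\|e^\psi P^*_\beta\varphi\|^2,$$
which proves the theorem for large $K$. $\square$

## 6 Appendix: proof of Proposition 2.2

We follow the flatness method of Martin, Rosier and Rouchon [18] and Moyano [19], keeping track of $\alpha$ and $T$. Constants depend only on $L_0$.

**Step 1. Generating functions.** Let $p=1/(2-\alpha)$ and $\nu=p|1-\alpha|$. Put $g_0=x^{1-\alpha}$ if $\alpha<1$, $g_0=1$ otherwise, and
$$g_k=g_0\,\frac{(p^2x^{2-\alpha})^k}{k!\,(\nu+1)\cdots(\nu+k)} .$$
These functions satisfy the boundary condition at $0$. Direct computation gives $Ag_0=0$, $Ag_k=g_{k-1}$ and
$$\|g_k\|+\|x^{\alpha/2}g_k'\|\le C(C_1p^2)^k/(k!)^2.\tag{6.1}$$

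By [13] and [5, Proposition 2.4], the eigenvalues of $-A$ on $D(0,L_0)$ are $\lambda_i=L_0^{\alpha-2}j_{\nu,i}^2/(4p^2)$. Here $j_{\nu,i}\ge\pi(i-\frac14)\ge2i$ are the positive zeros of $J_\nu$. The eigenfunctions are multiples of $x^{(1-\alpha)/2}J_\nu(2p\sqrt{\lambda_i}\,x^{1-\alpha/2})$. Thus an orthonormal eigenbasis has the form
$$e_i=\Theta_i\sum_{k\ge0}(-\lambda_i)^kg_k .$$
For $x\le x_i:=(2p^2\lambda_i)^{-p}<L_0$, this alternating sum is at least $g_0/2$. Hence $\Theta_i^2\min\{x_i,x_i^3\}\le12$. Using $\log(1+s^2)\le s$, we get
$$|\Theta_i|\le4(1+2p^2\lambda_i)^{3p/2}\le4\exp\big(3p^2+2p\sqrt{\lambda_i}\big).$$

**Step 2. The flat output.** The function $F(t)=\sum_i(y_0,e_i)\Theta_ie^{-\lambda_it}$ is holomorphic for $\operatorname{Re}t>0$. We have
$$4p\sqrt{\lambda_i}\le\lambda_iT/8+32p^2/T,\qquad\sum_ie^{-\lambda_iT/8}\le Cp/\sqrt T .$$
By the Cauchy–Schwarz inequality, $|F|\le e^{Cp^2/T}\|y_0\|$ for $\operatorname{Re}t\ge T/8$.

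Let $\sigma=1/(10C_1p^2)$. Cauchy's estimates and the inequality $(8/(\sigma T))^k\le k!\,e^{8/(\sigma T)}$ give
$$|F^{(k)}(t)|\le e^{Cp^2/T}\|y_0\|\,\sigma^k(k!)^2\qquad(t\ge T/4).$$

**Step 3. The cut-off.** If $a_0\ge a_1\ge\cdots>0$ is summable, there is a smooth probability density supported in $[0,\sum a_i]$ whose $k$-th derivative is bounded by $2^k/(a_0\cdots a_k)$ [15, Theorem 1.3.5]. Take $n=\lceil8/(\sigma T)\rceil$ and $a_i=2/(\sigma(n+i+1)^2)$, so that $\sum a_i\le T/4$. Integrating and translating the density gives $\chi$, equal to $1$ for $t\le T/2$ and to $0$ for $t\ge3T/4$, with
$$|\chi^{(k)}|\le\sigma^k\big((n+k)!/n!\big)^2\le4^n(4\sigma)^k(k!)^2 .$$
By Leibniz's rule,
$$|(\chi F)^{(k)}(t)|\le e^{Cp^2/T}\|y_0\|\,(5\sigma)^k(k!)^2\qquad(t\ge T/4).\tag{6.2}$$

**Step 4. Conclusion.** Define $Y=e^{tA}y_0$ for $t\le T/2$, and
$$Y=\sum_{k\ge0}g_k\,(\chi F)^{(k)}\qquad\text{for }t\ge T/4 .$$
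The two definitions agree on $[T/4,T/2]$, by absolute convergence of the double series in $i$ and $k$.

By (6.1) and (6.2), the $k$-th term is at most $2^{-k}e^{Cp^2/T}\|y_0\|$ in the norm of (6.1). The series differentiated in $t$ converges as well. Hence $Y_t=AY$, the boundary condition at $0$ holds, and $Y(\cdot,T)=0$. On $(0,T/2)$, the energy identity gives the required bound, and $Y_t\in L^2$ because $y_0\in H^1_\alpha$. $\square$

## References

[1] M. Badra, S. Ervedoza, S. Guerrero, Local controllability to trajectories for non-homogeneous incompressible Navier–Stokes equations, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 33 (2016).

[2] J. A. Bárcena-Petisco, E. Fernández-Cara, D. A. Souza, Exact controllability to the trajectories of the one-phase Stefan problem, *J. Differential Equations* 376 (2023).

[3] E. Bayraktar, G. Guo, W. Tang, Y. Zhang, McKean–Vlasov equations involving hitting times: blow-ups and global solvability, *Ann. Appl. Probab.* 34 (2024).

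[4] P. Cannarsa, P. Martinez, J. Vancostenoble, Carleman estimates for a class of degenerate parabolic operators, *SIAM J. Control Optim.* 47 (2008).

[5] P. Cannarsa, P. Martinez, J. Vancostenoble, The cost of controlling strongly degenerate parabolic equations, *ESAIM Control Optim. Calc. Var.* 26 (2020); numbering as in arXiv:1801.01380.

[6] B. Colle, J. Lohéac, T. Takahashi, Controllability of the Stefan problem by the flatness approach, *Systems Control Lett.* 174 (2023).

[7] E. B. Davies, *Heat Kernels and Spectral Theory*, Cambridge University Press, 1989.

[8] W. B. Dunbar, N. Petit, P. Rouchon, P. Martin, Motion planning for a nonlinear Stefan problem, *ESAIM Control Optim. Calc. Var.* 9 (2003).

[9] E. Fernández-Cara, J. Límaco, S. B. de Menezes, On the controllability of a free-boundary problem for the 1D heat equation, *Systems Control Lett.* 87 (2016).

[10] A. V. Fursikov, O. Yu. Imanuvilov, *Controllability of Evolution Equations*, Seoul National University, 1996.

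[11] B. Geshkovski, E. Zuazua, Controllability of one-dimensional viscous free boundary flows, *SIAM J. Control Optim.* 59 (2021).

[12] I. L. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, *Proc. Amer. Math. Soc.* 3 (1952).

[13] M. Gueye, Exact boundary controllability of 1-D parabolic and hyperbolic degenerate equations, *SIAM J. Control Optim.* 52 (2014).

[14] B. Hambly, S. Ledger, A. Søjmark, A McKean–Vlasov equation with positive feedback and blow-ups, *Ann. Appl. Probab.* 29 (2019).

[15] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.

[16] O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*, AMS, 1968.

[17] L. Liu, Local controllability of a free-boundary problem for a class of one-dimensional degenerate parabolic equations, arXiv:2503.11929 (2025); another version is joint with H. Gao.

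[18] P. Martin, L. Rosier, P. Rouchon, Null controllability of one-dimensional parabolic equations by the flatness approach, *SIAM J. Control Optim.* 54 (2016).

[19] I. Moyano, Flatness for a strongly degenerate 1-D parabolic equation, *Math. Control Signals Systems* 28 (2016).

[20] B. Sherman, A general one-phase Stefan problem, *Quart. Appl. Math.* 28 (1970).
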